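# Which Bounded-Degree Networks Admit Scalable Lipschitz Reformulations of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quadratic Program (QP) can be reformulated to have a Lipschitz solution once a Lipschitz feasible controller is known. For a team of $N$ agents, we ask when the Lipschitz constant, in the maximum norm, can be independent of $N$. We consider bounded-degree networks with bounded inputs, Lipschitz local constraints and a uniform Slater margin. For a family of such networks, three properties are shown to be equivalent: (i) all these QPs have feasible controllers with an $N$-independent Lipschitz constant, even if computed centrally; (ii) all have feasible controllers with an $N$-independent communication radius; and (iii) the family is fractionally fragile, a condition also known as Property A. When they hold, one explicit controller achieves both bounds and is arbitrarily close to the QP solution in mean square. Otherwise the Lipschitz constant can be forced to be $\Omega(\log N)$ at a fixed margin, and $N^{1/2-o(1)}$ at a margin of order $(\log N)^{-3/2}$, where the exponent is sharp. In the Euclidean norm and at a fixed margin, a constant polylogarithmic in $N$ is attainable on every bounded-degree network.

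## I. Introduction

We study how the sensitivity of a multi-agent controller must grow with the size of the team. The controllers come from parametric QPs

$$\pi_{\rm qp}(x)=\operatorname*{argmin}_{u\in K(x)}\ \|u-\pi_{\rm des}(x)\|^2, \tag{1}$$

$$K(x)=\{u\in\mathcal U:\ a_i(x)^\top u\le b_i(x),\ i\in\mathcal J\}. \tag{2}$$

Here $V$ is a set of $N$ agents, $x=(x_v)_{v\in V}\in\mathcal X$ collects their states, and $u=(u_v)_{v\in V}\in\mathcal U=[-1,1]^{mN}$ collects their inputs. Each constraint couples a few neighbors in a graph $G$. A *feasible controller* is a map $\pi$ with $\pi(x)\in K(x)$ for all $x\in\mathcal X$.

Slater's Condition (SC) does not make $\pi_{\rm qp}$ Lipschitz [2], [3]. Agrawal, Lee and Panagou [1] recover Lipschitz continuity by shrinking $K(x)$ to a ball around a Lipschitz feasible controller $\pi_{\rm f}$, and they name multi-agent control as the intended next application. Their constant inherits that of $\pi_{\rm f}$. Their two general candidates for $\pi_{\rm f}$, the analytic center and the Steiner point, are centralized and come with no bound uniform in the dimension.

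In a large team the size of this constant matters. If every agent has a sensing error of at most $\delta$, every input should err by at most $L\delta$, with $L$ independent of $N$. This may be impossible for every feasible controller.

*Example 1.* Let $G$ be a 3-regular graph whose shortest cycle has length $\Gamma$. Agent $v$ must shed a load $x_v\in[-1,1]$, and exports $u_{vw}\in[-1,1]$ to each neighbor $w$:

$$\tfrac12(u_{vw}+u_{wv})\le\tfrac19,\qquad \tfrac13\sum_{w\sim v}u_{vw}\ge x_v-\tfrac19 .$$

Let $\mathcal X$ be the polytope of loads at which all these constraints can be met with slack $1/9$. Every feasible controller on $\mathcal X$ has $L\ge\lfloor\Gamma/2\rfloor/9$, which can be of order $\log N$ (Section IV). On trees of degree at most three, the same constraints admit a bounded $L$.

*Literature Review:* Decentralized safety filters commonly divide each shared constraint among its agents [4], which can destroy feasibility, or run auxiliary dynamics [5], [6]. Sensitivity bounds that are uniform in the size of the graph are known under uniform linear independence and second-order conditions [7].

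The closest results come from distributed linear programming. Kuhn, Moscibroda and Wattenhofer [8] and Floréen et al. [9] average the solutions of local subproblems, and use graphs without short cycles to defeat local algorithms. We borrow their averaging, and the shifted grids of [10]. Local algorithms are also known to have low average sensitivity [11]. We are not aware of an earlier converse, in which a Lipschitz bound on centralized solvers forces locality.

The graph condition that appears here is Dvořák's fractional fragility [12]. For bounded degree it is equivalent to Yu's Property A [13], [14]. The link between flows and the absence of sets with small boundary is due to Block and Weinberger [15].

*Contributions:* Under Assumption 1 below, we

- characterize the bounded-degree network families on which the maximum-norm Lipschitz constant can always be independent of $N$,
- construct a decentralized, exactly feasible, nearly optimal Lipschitz controller for these networks and for moving swarms of bounded density, with no $\pi_{\rm f}$ given,
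- show that the worst-case growth is $\sqrt N$ up to logarithms when the margin is of order $(\log N)^{-3/2}$,
- obtain a polylogarithmic Euclidean constant on all bounded-degree networks at a fixed margin.

The main new idea is that a Lipschitz controller can be localized. Each agent applies it to an imagined state in which the constraints fade out with distance. Neighbors imagine almost the same state, so their decisions almost agree. Local feasibility then implies approximate global feasibility, and this restricts the geometry of the network.

## II. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $t_+=\max(t,0)$. For $S\subset V$, the vectors $x_S$ and $u_S$ contain the coordinates of the agents in $S$. Graphs are finite, and $B(v,r)$ is the closed ball for the graph distance.

**Definition 1.** A feasible controller $\pi$

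1. is **$L$-Lipschitz** if $\|\pi(x)-\pi(x')\|_\infty\le L\|x-x'\|_\infty$ on $\mathcal X$;
2. has **radius $\rho$** if each $\pi_v(x)$ depends only on $x_{B(v,\rho)}$;
3. is **$\varepsilon$-optimal** if, for all $x\in\mathcal X$,
$$\|\pi(x)-\pi_{\rm des}(x)\|^2\le\|\pi_{\rm qp}(x)-\pi_{\rm des}(x)\|^2+\varepsilon mN. \tag{3}$$

Since $\pi_{\rm qp}(x)$ is a projection onto $K(x)$, (3) implies $\|\pi(x)-\pi_{\rm qp}(x)\|^2\le\varepsilon mN$. Thus the mean squared error per input coordinate is at most $\varepsilon$.

**Definition 2** (cf. [12]). For $\eta>0$, let $R(G,\eta)$ be the least integer $r\ge0$ for which there is a random set $Z\subset V$ such that

1. $\mathbb P(v\in Z)\le\eta$ for every $v$, and
2. every component of $G-Z$ lies in a ball of radius $r$ of $G$.

A family $\mathcal G$ is **fragile** if $\sup_{G\in\mathcal G}R(G,\eta)<\infty$ for every $\eta>0$.

### Problem Statement

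**Problem 1.** Determine the network families on which (1) can always be replaced by a feasible controller whose Lipschitz constant is independent of $N$, and construct such a controller.

Each constraint $i$ has a nonempty *scope* $V_i\subset V$. We assume the following throughout.

**Assumption 1.** There are $k\ge1$ and $\sigma\in(0,1]$ such that, for all $x,x'\in\mathcal X$:

1. $|V_i|\le k$, the row $a_i(x)$ involves only $u_{V_i}$, $\|a_i(x)\|_1\le1$, and $\pi_{\rm des}(x)\in\mathcal U$.
2. Both $\|a_i(x)-a_i(x')\|_1$ and $|b_i(x)-b_i(x')|$ are at most $\|x_{V_i}-x'_{V_i}\|_\infty$. Also $\|\pi_{{\rm des},v}(x)-\pi_{{\rm des},v}(x')\|_\infty\le\|x_v-x'_v\|_\infty$.
3. Some $\bar u(x)\in\mathcal U$ satisfies $a_i(x)^\top\bar u(x)\le b_i(x)-\sigma$ for all $i$.

The third item is SC with margin $\sigma$. The point $\bar u(x)$ need not be known or continuous. Other Lipschitz constants in the second item are handled by rescaling $x$.

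A QP is **of type $(m,k,p,\sigma)$ on $G$** if, in addition, each scope is connected in $G$ and each agent belongs to the scopes of at most $p$ constraints.

## III. Solution

### A. Main Result

**Theorem 1.** *Let $\mathcal G$ be a family of graphs of degree at most $\Delta$. The following are equivalent.*

1. *For every type there is an $L$ such that every QP of that type on a graph in $\mathcal G$ has an $L$-Lipschitz feasible controller.*
2. *For every type there is a $\rho$ such that every such QP has a feasible controller of radius $\rho$.*
3. *For every type and $\varepsilon\in(0,1]$ there are $L,\rho$ such that every such QP has an $L$-Lipschitz, $\varepsilon$-optimal feasible controller of radius $\rho$.*
4. *$\mathcal G$ is fragile.*

*Proof.* Statement 3 implies statements 1 and 2. Each of these implies statement 4, by Theorem 2 with $\sigma=\eta/(3\Delta)$ for $\eta\le1$. Statement 4 implies statement 3 by Theorem 3. ∎

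**Remark 1.** Statement 1 allows unlimited communication and computation. It is the hypothesis of [1] on $\pi_{\rm f}$, made uniform in $N$. Statement 2 allows discontinuous controllers. In all cases $G$ is known when the controller is designed.

### B. Fragility Is Necessary

**Theorem 2.** *Let $G$ have degree at most $\Delta$, let $0<\sigma\le1/3$, and suppose $R=R(G,3\Delta\sigma)\ge1$. There is a QP of type $(\Delta,2,\Delta+1,\sigma)$ on $G$, with constant rows and convex $\mathcal X$, for which every feasible controller $\pi$ satisfies the following.*

1. *There are $x,x'\in\mathcal X$ with $\|x-x'\|_\infty\le2/R$ and $\|\pi(x)-\pi(x')\|_\infty\ge2\sigma$. In particular, its Lipschitz constant is at least $\sigma R$.*
2. *Its radius is at least $R-1$.*

*Proof.* For weights $\omega:V\to\mathbb R_{\ge0}$, put $c_{vw}=\min(\omega_v,\omega_w)$ on each edge. Let $\omega(S)$ be the weight of $S$, and let $c(\partial S)$ be the sum of $c_{vw}$ over the edges leaving $S$. By Lemma 2 in the Appendix, there is a nonzero $\omega$ such that

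$$c(\partial S)\ge3\Delta\sigma\,\omega(S)\quad\text{whenever $S$ lies in a ball of radius } R-1. \tag{4}$$

Give agent $v$ a scalar state and an input $u_{vw}$ for each neighbor $w$, padding with unused inputs up to $m=\Delta$. Take $\pi_{\rm des}=0$ and the constraints

$$\tfrac12(u_{vw}+u_{wv})\le\sigma\qquad(v\sim w), \tag{5}$$

$$\frac1{\Delta\omega_v}\sum_{w\sim v}c_{vw}u_{vw}\ge x_v-\sigma\qquad(\omega_v>0). \tag{6}$$

Let $\mathcal X$ be the polytope of all $x\in[-1,1]^V$ at which these have margin $\sigma$. Then Assumption 1 holds.

Let $B$ be a ball of radius $R-1$. We claim that $\mathcal X$ contains every $x\in[-1,3\sigma]^V$ that equals $-1$ outside $B$. By (4) and the max-flow min-cut theorem, with sink $V\setminus B$, there is a flow $f_{vw}=-f_{wv}$ such that

$$|f_{vw}|\le c_{vw},\qquad \sum_{w\sim v}f_{vw}=3\Delta\sigma\omega_v\quad(v\in B).$$

Put $\bar u_{vw}=f_{vw}/c_{vw}$, with $0/0=0$. The left side of (5) is then zero. The left side of (6) equals $3\sigma$ on $B$ and is at least $-1$ elsewhere. This proves the claim.

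Now assign to each agent $v$ a state $x^v\in\mathcal X$ with $x^v_v=3\sigma$, and set

$$\hat u_{vw}=\pi_{vw}(x^v),\qquad D=\max_{v\sim w}\|\pi_w(x^w)-\pi_w(x^v)\|_\infty .$$

Constraint (5) at $x^v$ gives $\hat u_{vw}+\hat u_{wv}\le2\sigma+D$. Multiply (6) for agent $v$ at $x^v$ by $\Delta\omega_v$, and sum over $v$. The edge weights total at most $\Delta\omega(V)/2$, so

$$2\sigma\Delta\,\omega(V)\le\sum_v\sum_{w\sim v}c_{vw}\hat u_{vw}\le\tfrac12\Delta\,\omega(V)(2\sigma+D).$$

Hence $D\ge2\sigma$ for every such assignment.

[First Claim] Take $x^v_w=\max\{-1,\ 3\sigma-2\operatorname{dist}(v,w)/R\}$. This equals $-1$ outside $B(v,R-1)$, so $x^v\in\mathcal X$. Neighbors satisfy $\|x^v-x^w\|_\infty\le2/R$, and $D\ge2\sigma$ gives the claim.

[Second Claim] Let $x^v$ equal $3\sigma$ on $B(v,R-1)$ and $-1$ elsewhere. For neighbors, $x^v$ and $x^w$ agree on $B(w,R-2)$. A radius of at most $R-2$ would give $D=0$, a contradiction. ∎

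**Remark 2.** By the first claim, Theorem 1 remains true if statement 1 asks only for a modulus of continuity independent of $N$. Settling for Hölder continuity therefore admits no further networks.

### C. Constructing the Controller

Fix $\varepsilon\in(0,1]$, abbreviate $y=\pi_{\rm des}(x)$, and define

$$\tau=\frac{\sigma\varepsilon}{16},\qquad\kappa=\frac{\tau}{mk},\qquad g_i(x,u)=a_i(x)^\top u-b_i(x)+\kappa\|u_{V_i}\|^2+2\tau. \tag{7}$$

The quadratic term is adapted from the quadratically constrained program proposed in [1]. Here it absorbs the variation of the rows $a_i$.

The analysis uses the comparison point $u^\circ=(1-\varepsilon/4)\pi_{\rm qp}(x)+(\varepsilon/4)\bar u(x)$. It has slack at least $4\tau$ in every constraint. By this and convexity,

$$g_i(x,u^\circ)\le-\tau,\qquad\|u^\circ-y\|^2\le\|\pi_{\rm qp}(x)-y\|^2+\varepsilon mN. \tag{8}$$

Assumption 1 also gives, for every $u\in\mathcal U$,

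$$a_i(x)^\top u-b_i(x)\le a_i(x)^\top(u-\bar u(x))-\sigma\le2-\sigma. \tag{9}$$

Fix $s,q\ge1$. Call $S\subset V$ a *cluster* if it has at most $s$ agents and contains the scopes of at most $q$ constraints. We merge these constraints by a soft maximum, as is common for barrier functions [16], and penalize the result:

$$H(z)=\Lambda\,\chi\Big(\frac1\beta\log\sum_{V_i\subset S}e^{\beta z_i}\Big),\qquad\Lambda=\frac{4ms}{\tau},\qquad\beta=\frac{\log(2q)}{\tau}.$$

Here $\chi(0)=0$ and $\chi'(t)=\min(1,t_+/\tau)$. If $S$ contains no scope, put $H=0$. The cluster solves the strongly convex problem

$$u^S(x)=\operatorname*{argmin}_{u\in[-1,1]^{m|S|}}\ \tfrac12\|u-y_S\|^2+H(g(x,u)). \tag{10}$$

For a random partition $\mathcal P$ of $V$ into clusters, our controller is the deterministic average

$$\pi_v(x)=\sum_{S\ni v}\mathbb P(S\in\mathcal P)\,u^S_v(x). \tag{11}$$

**Lemma 1.** *Let Assumption 1 hold, and put $L_0=\frac4\tau\sqrt{ms(mk+\log(2q))}$.*

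1. *The point $u^S(x)$ has slack at least $\tau$ in each constraint with $V_i\subset S$, and $\|u^S(x)-y_S\|\le\|u^\circ_S-y_S\|$.*
2. *$\|u^S(x)-u^S(x')\|\le L_0\|x_S-x'_S\|_\infty$.*
3. *Fix $x$. If $\mathcal P$ splits each scope with $b_i(x)<1$ with probability at most $\tau/2$, then (11) lies in $K(x)$ and satisfies (3).*

*Proof.* [First Claim] The soft maximum lies between $\max_iz_i$ and $\max_iz_i+\tau$. By (8), the penalty vanishes at $u^\circ_S$. Hence the optimal value of (10) is at most $\frac12\|u^\circ_S-y_S\|^2\le2ms$, which gives the distance bound. The penalty at $u^S$ is then at most $2ms=\Lambda\chi(\tau)$. Therefore $g_i(x,u^S)\le\tau$, and the slack is at least $\tau$.

[Second Claim] The gradient of the soft maximum is a probability vector. Its Hessian, as a quadratic form, is $\beta$ times the variance under that vector. Thus $\|\nabla H\|_1\le\Lambda$, and $\nabla H$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ with constant $L_H=\Lambda(\beta+1/\tau)$. Since $H$ is convex, [17, Thm. 2.1.5] gives

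$$\langle\nabla H(z')-\nabla H(z),z'-z\rangle\ge\|\nabla H(z')-\nabla H(z)\|_1^2/L_H .$$

Apply Lemma 3 of the Appendix to (10). In its notation, with $\delta=\|x_S-x'_S\|_\infty$ and $t=\|\lambda'-\lambda\|_1$,

$$\|e\|^2-\langle y'_S-y_S,e\rangle+\frac{t^2}{L_H}\le2\delta t+\frac{\Lambda\delta^2}{4\kappa}.$$

We have $2\delta t-t^2/L_H\le L_H\delta^2$ and $\langle y'_S-y_S,e\rangle\le\frac12(ms\delta^2+\|e\|^2)$. Consequently

$$\|e\|^2\le\Big(ms+2L_H+\frac\Lambda{2\kappa}\Big)\delta^2\le\frac{ms}{\tau^2}\big(9+8\log(2q)+2mk\big)\delta^2\le L_0^2\delta^2 .$$

[Third Claim] Let $u^{\mathcal P}\in\mathcal U$ be assembled from the $u^S$, $S\in\mathcal P$, so that $\pi=\mathbb E\,u^{\mathcal P}$. A constraint with $b_i\ge1$ holds on all of $\mathcal U$. Any other constraint is split with some probability $\eta_i\le\tau/2$. By the first claim and (9),

$$a_i^\top\pi-b_i\le-(1-\eta_i)\tau+\eta_i(2-\sigma)\le-\tau+2\eta_i\le0 .$$

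Summing the squared distance bounds over the clusters gives $\|u^{\mathcal P}-y\|\le\|u^\circ-y\|$. Convexity and (8) then give (3). ∎

**Theorem 3.** *Consider a QP of type $(m,k,p,\sigma)$ on a graph $G$ of degree at most $\Delta$. For $\varepsilon\in(0,1]$, put*

$$R=R\Big(G,\frac{\sigma\varepsilon}{32k}\Big),\qquad s=\min\{N,(\Delta+1)^R\}.$$

*There is a controller of the form (11) with the following properties.*

1. *It is feasible and $\varepsilon$-optimal.*
2. *It has radius $2R$. In both the maximum and the Euclidean norm, its Lipschitz constant is at most*
$$\frac{64}{\sigma\varepsilon}\sqrt{ms\big(mk+\log(2ps)\big)}.$$
3. *If $\pi_{\rm des}(x)$ has slack at least $\sigma\varepsilon/4$ in every constraint with scope in $B(v,2R)$, then $\pi_v(x)=\pi_{{\rm des},v}(x)$.*

*Proof.* Take $Z$ from Definition 2. Let $\mathcal P$ consist of the components of $G-Z$ and the singletons of $Z$. These are clusters with $q=ps$.

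[First Claim] A connected scope is split only if it meets $Z$. This has probability at most $\sigma\varepsilon/32=\tau/2$, so Lemma 1.3 applies.

[Second Claim] The cluster containing $v$ lies in $B(v,2R)$, and $u^S$ depends only on $x_S$. By Lemma 1.2, each $u^{\mathcal P}$ has Lipschitz constant $L_0$ in both norms. The law of $\mathcal P$ does not depend on $x$, so the same holds for the average.

[Third Claim] For every cluster $S\ni v$ that occurs, the objective of (10) vanishes at $y_S$. ∎

The weights in (11) are fixed offline. On a fragile family, the number and size of the problems (10) that an agent needs are bounded independently of $N$.

For mobile robots, the neighbors change with the state. The construction extends to that case.

**Corollary 1.** *Let Assumption 1 hold with $k=2$ and at most $p$ constraints per scope. Suppose $x_v$ includes a position $\xi_v\in\mathbb R^d$, and that for some $r_0>0$ and all $x\in\mathcal X$:*

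- *every axis-parallel cube of side $r_0$ contains at most $\nu$ agents;*
- *a constraint with scope $\{v,w\}$ has $b_i(x)\ge1$ whenever $\|\xi_v-\xi_w\|_\infty>r_0$.*

*Let $\varepsilon\in(0,1]$ and $\ell=\lceil32d/(\sigma\varepsilon)\rceil$. There is an $\varepsilon$-optimal feasible controller whose Lipschitz constant is independent of $N$, and in which agent $v$ uses only the agents with $\|\xi_v-\xi_w\|_\infty\le\ell r_0$.*

*Proof.* Partition the agents by a grid of side $\ell r_0$, shifted by $(t,\dots,t)$ with $t$ uniform on $[0,\ell r_0)$. The cells define clusters with $s=\nu\ell^d$ and $q=ps^2$. A scope with $b_i(x)<1$ is split with probability at most $d/\ell\le\tau/2$. Thus Lemma 1.3 applies to (11).

Let $\delta=\|x-x'\|_\infty\le r_0$, and use the same shift for both states. The cluster of $v$ is unchanged unless an agent within $(\ell+2)r_0$ of $v$, possibly $v$ itself, changes cell. There are at most $\nu(2\ell+4)^d$ such agents, and each changes cell with probability at most $d\delta/(\ell r_0)$. Hence

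$$\|\pi_v(x)-\pi_v(x')\|_\infty\le\Big(L_0+\frac{2d\nu(2\ell+4)^d}{\ell r_0}\Big)\delta .$$

For $\delta>r_0$, the left side is at most $2\le2\delta/r_0$. ∎

### D. The Worst Case

For fixed $m,k,p$, Theorem 3 with $\varepsilon=1$ gives the constant $O(\sqrt{N\log N}/\sigma)$ on every network. The square root cannot be improved.

**Theorem 4.** *Let $h\ge1$, $N=(h+1)2^h$ and $\sigma=\frac1{20}(h+1)^{-3/2}$. There is a QP of type $(1,3,6,\sigma)$ on a graph with $N$ vertices and degree at most four, for which every $L$-Lipschitz feasible controller has*

$$L\ge\tfrac12\sqrt{N/(h+1)}.$$

*Proof.* Let $n=2^h$. We use the butterfly graph, with layers $t=0,\dots,h$, each indexed by $\{0,1\}^h$. Vertices in layers $t-1$ and $t$ are adjacent if their indices agree outside bit $t$.

Let $U_t$ be the orthogonal $n\times n$ matrix that applies $2^{-1/2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ to bit $t$. Every entry of $W=U_h\cdots U_1$ is $\pm n^{-1/2}$. With superscripts denoting layers, define

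$$(Mu)^0=u^0,\qquad(Mu)^t=u^t-U_tu^{t-1}.$$

Take $\mathcal X=M\mathcal U$, $\pi_{\rm des}=0$ and the constraints $\pm\frac13(Mu-x)_v\le\sigma$. This QP has the stated type, with $\bar u(x)=M^{-1}x$.

Let $\pi$ be feasible and $L$-Lipschitz, and put $F(\zeta)=\pi^h(M\zeta)-\zeta^h$ for $\zeta\in\mathcal U$. The entries of $M(\pi(M\zeta)-\zeta)$ are at most $3\sigma$ in absolute value. The last block row of $M^{-1}$ consists of $h+1$ orthogonal matrices, so

$$\|F(\zeta)\|\le3\sigma(h+1)\sqrt n .$$

We linearize $\pi$ by the classical device of averaging its derivative. Give $\zeta$ independent coordinates with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Since $F$ is Lipschitz, integration by parts gives

$$\mathbb E\,\partial_vF=\mathbb E[F\psi_v],\qquad\psi_v=\frac{4\zeta_v}{1-\zeta_v^2}.$$

The $\psi_v$ are independent, with mean zero and variance 10. Bessel's inequality therefore gives $\|\mathbb E\,DF\|_{\rm F}^2\le10\,\mathbb E\|F\|^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

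Let $Q$ be the first block column of $M^{-1}$. It has operator norm $\sqrt{h+1}$ and last block $W$. By the chain rule, $(\mathbb E\,DF)Q=Y-W$, where $Y=\mathbb E[(\partial\pi^h/\partial x^0)(M\zeta)]$. Thus

$$\|Y-W\|_{\rm F}\le3\sqrt{10}\,\sigma(h+1)^{3/2}\sqrt n\le\tfrac12\sqrt n .$$

As $\|W\|_{\rm F}=\sqrt n$, this implies $\operatorname{tr}(W^\top Y)\ge n/2$. On the other hand, each row of $Y$ has sum norm at most $L$, so $\operatorname{tr}(W^\top Y)\le L\sqrt n$. Hence $L\ge\sqrt n/2$. ∎

**Remark 3.** This graph has diameter $O(\log N)$. The necessary Lipschitz constant can thus be exponential in a sufficient communication radius.

### E. The Euclidean Norm

The lower bounds above concern the maximum norm. In the Euclidean norm, at a fixed margin, a lack of fragility costs at most a power of $\log N$.

**Theorem 5.** *For every $\Delta$, type and $\varepsilon\in(0,1]$ there is a $C$ with the following property. Every QP of that type, on any graph with $N\ge3$ vertices and degree at most $\Delta$, has an $\varepsilon$-optimal feasible controller satisfying*

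$$\|\pi(x)-\pi(x')\|\le C(\log N)^C\|x-x'\|\qquad\forall x,x'\in\mathcal X .$$

We solve $O(\log N)$ penalized problems, each regularized only near the violations left by the preceding one. Each agent then blends the solutions that are both feasible and stable near it.

*Proof.* It suffices to obtain $2\varepsilon$-optimality. We keep the notation (7)–(8). Constants depend only on $\Delta$, the type and $\varepsilon$.

[One Round] For $\gamma\in[0,1]^V$, choose any minimizer $u\in\mathcal U$ of

$$\tfrac12\sum_v\gamma_v^2\|u_v-y_v\|^2+\tfrac12\|g(x,u)_+\|^2, \tag{12}$$

and put $\lambda=g(x,u)_+$. By (9), $\lambda_i\le2$. Comparison with $u^\circ$ gives

$$\|\lambda\|^2\le4m\|\gamma\|^2. \tag{13}$$

Let primes denote a second instance, and put $e=u'-u$ and $\bar\gamma_v^2=(\gamma_v^2+\gamma_v'^2)/2$. The gradients of the first term of (12) differ at agent $v$ by

$$\bar\gamma_v^2(e_v-y_v'+y_v)+\tfrac12(\gamma_v'^2-\gamma_v^2)(u_v'+u_v-y_v'-y_v).$$

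The second summand has norm at most $4\sqrt m\,\bar\gamma_v|\gamma_v'-\gamma_v|$. So the inner product of this difference with $e_v$ is at least

$$\tfrac12\bar\gamma_v^2\|e_v\|^2-\|y_v'-y_v\|^2-16m|\gamma_v'-\gamma_v|^2 .$$

Apply Lemma 3 with $H(z)=\frac12\|z_+\|^2$. Here $\langle\lambda'-\lambda,z'-z\rangle\ge\|\lambda'-\lambda\|^2$ and $\sum_i\delta_i^2\le p\|x'-x\|^2$. Young's inequality yields a constant $C_0$ with

$$\sum_v\gamma_v^2\|e_v\|^2+\|\lambda'-\lambda\|^2\le C_0\big(\|\gamma'-\gamma\|^2+\|x'-x\|^2\big). \tag{14}$$

[Iteration] Set

$$T=\lceil\log_2(16mN/\tau^2)\rceil,\qquad P=\lceil\log(T+1)\rceil,\qquad\rho=\lceil12Pk/\tau\rceil .$$

Call constraint $i$ *near* $v$ if $\operatorname{dist}(v,V_i)\le2\rho$. Each constraint is near at most $\mu=k(\Delta+1)^{2\rho}$ agents. Let

$$c=\min\Big\{\frac1{2C_0},\frac{\varepsilon\tau^2}{128m}\Big\},\qquad\theta=\sqrt{c/\mu}.$$

For $j=0,\dots,T$, obtain $(u^j,\lambda^j)$ from (12) with the weights

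$$\gamma^0_v=\theta,\qquad\gamma^{j+1}_v=\theta\max_{i\text{ near }v}\lambda^j_i .$$

An empty maximum is zero, and all weights are at most $2\theta\le1$.

We have $\|\gamma^{j+1}\|^2\le c\|\lambda^j\|^2$. The same inequality holds for differences between the runs at two states $x,x'$. By induction, (13) gives

$$\|\lambda^j\|^2\le2^{-j}\,4mN\theta^2, \tag{15}$$

and (14) gives $\|\gamma'^j-\gamma^j\|\le\|x'-x\|$. Hence in every round the left side of (14) is at most $2C_0\|x'-x\|^2$.

[Blending] Put $\phi_v^{-1}=0$, and for $0\le j\le T$ define

$$\phi^j_v=\min\Big\{2\rho,\ \min_i\big[\operatorname{dist}(v,V_i)+4\rho(1-\lambda^j_i/\tau)_+\big]\Big\},\qquad t^j_v=\min\{\phi^j_v,\ 2\rho-\phi_v^{j-1}\}.$$

If $\phi^j_v<2\rho$ with $j\ge0$, then some $i$ near $v$ has $\lambda^j_i>\tau/2$. We need three consequences of these definitions.

- (a) $\max_jt^j_v\ge\rho$. Indeed, (15) gives $\phi_v^T=2\rho$, and we can take the first $j$ with $\phi^j_v\ge\rho$.
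- (b) If $t_v^j>0$ and $v\in V_i$, then $\lambda_i^j<\tau$. So $u^j$ has slack at least $\tau$ in constraint $i$.
- (c) If $t_v^j>0$, then $\gamma_v^j\ge\theta\tau/2$.

For a nonzero vector $t\in\mathbb R_{\ge0}^{T+1}$, let $\alpha_j(t)=(t^j)^P/\sum_l(t^l)^P$. The controller is

$$\pi_v(x)=\sum_{j=0}^T\alpha_j(t_v)\,u_v^j .$$

By Hölder's inequality and the choice of $P$, the derivative of $\alpha$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ has norm at most $2P(T+1)^{1/P}/\|t\|_\infty\le6P/\|t\|_\infty$. Thus, for $\|t\|_\infty,\|t'\|_\infty\ge\rho$,

$$\|\alpha(t)-\alpha(t')\|_1\le\frac{12P}\rho\|t-t'\|_\infty. \tag{16}$$

This follows by integration along the segment if $\|t-t'\|_\infty\le\rho/2$, and is trivial otherwise.

[Feasibility] Fix a constraint $i$ and an agent $v\in V_i$. Every $w\in V_i$ has $\|t_w-t_v\|_\infty\le\operatorname{dist}(v,w)\le k$. By (a) and (16), $\pi$ differs on $V_i$ from $\sum_j\alpha_j(t_v)u^j$ by at most $\tau$ in each coordinate. By (b), the latter point has slack at least $\tau$. Hence $\pi(x)\in K(x)$.

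[Cost] An agent with $\phi_v^j=2\rho$ for all $j\ge0$ applies $u_v^0$. By (15), the number of other agents is at most

$$\frac{4\mu}{\tau^2}\sum_j\|\lambda^j\|^2\le\frac{32mNc}{\tau^2}\le\frac{\varepsilon N}4 .$$

Each of them contributes at most $4m$ to the cost. The weights $\gamma^0$ are constant, so $\|u^0-y\|\le\|u^\circ-y\|$. By (8), $\pi$ is $2\varepsilon$-optimal.

[Lipschitz Bound] Write

$$\pi_v(x)-\pi_v(x')=\sum_j\alpha_j(t_v)(u_v^j-u_v'^j)+\sum_j\big(\alpha_j(t_v)-\alpha_j(t_v')\big)u_v'^j .$$

By (c), the first sum has squared norm at most $4(\theta\tau)^{-2}\sum_j(\gamma_v^j)^2\|u_v^j-u_v'^j\|^2$. By (16), the second has norm at most

$$\frac{48P\sqrt m}\tau\max_j\max_{i\text{ near }v}|\lambda_i^j-\lambda_i'^j| .$$

Sum the squares over $v$ and use the bound on (14) in each round. This gives

$$\|\pi(x)-\pi(x')\|^2\le C_1(T+1)P^2\mu\,\|x-x'\|^2 .$$

Finally, $T=O(\log N)$ and $\rho=O(\log T)$, so $\mu\le T^{O(1)}$. ∎

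## IV. Case Studies

We first return to Example 1, which is (5)–(6) with $\omega\equiv1$, $\Delta=3$ and $\sigma=1/9$. A ball of radius $\lfloor\Gamma/2\rfloor-1$ induces a tree. Any subset $S$ of such a ball therefore has at least $3|S|-2|S|=|S|$ outgoing edges. So (4) holds with $R=\lfloor\Gamma/2\rfloor$.

The proof of Theorem 2 uses only (4), and gives $L\ge\lfloor\Gamma/2\rfloor/9$. There are arbitrarily large 3-regular graphs with $\Gamma=\Omega(\log N)$ [18], so $L=\Omega(\log N)$ can be forced at a fixed margin.

Next consider trees, planar networks, or any family excluding a fixed minor. By [19], there is a constant $C$ such that, for each $r\ge1$, these graphs have a random partition into sets of diameter at most $r$ in $G$ that cuts each edge with probability at most $C/r$. Let $Z$ consist of the endpoints of the cut edges. For degree at most $\Delta$ and $\eta\le1$, this gives $R(G,\eta)=O(\Delta/\eta)$. Theorem 3 then provides an $N$-independent Lipschitz constant with radius $O(\Delta k/(\sigma\varepsilon))$.

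Lastly, consider robots $\dot\xi_v=f(\xi_v)+u_v$ in a bounded Lipschitz drift field $f$, with safety distance $D_s>0$. The usual collision-avoidance constraints are

$$-\frac{(\xi_v-\xi_w)^\top}{\|\xi_v-\xi_w\|}\big(u_v-u_w+f(\xi_v)-f(\xi_w)\big)\le\|\xi_v-\xi_w\|-D_s .$$

On the safe set, the density is bounded and the data are Lipschitz. After normalization, distant pairs have $b_i\ge1$. For a $\pi_{\rm des}$ as in Assumption 1, Corollary 1 therefore applies on every set of safe states with a fixed Slater margin. No backup controller or linear independence of the active constraints is needed.

## V. Conclusions

On bounded-degree networks with a uniform Slater margin, an $N$-independent maximum-norm Lipschitz constant can always be achieved exactly when an $N$-independent communication radius can. Both are equivalent to fragility of the network family, and averaging small convex programs then achieves both together with near-optimality.

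Two quantitative questions remain open. At a small fixed margin, our worst-case bounds in the maximum norm are $\Omega(\log N)$ and $O(\sqrt{N\log N})$. In the Euclidean norm, we do not know whether the polylogarithmic factor in Theorem 5 can be removed.

## Appendix

The first lemma is a quantitative version of the greedy and minimax arguments used for local amenability [14], [20].

**Lemma 2.** *If $0\le r<R(G,\eta)$ is an integer, there is a nonzero $\omega:V\to\mathbb R_{\ge0}$ such that $c(\partial S)\ge\eta\,\omega(S)$ for every $S$ contained in a ball of radius $r$. Here $c_{vw}=\min(\omega_v,\omega_w)$.*

*Proof.* Suppose not. Then every nonzero weight has a set $S$, within a ball of radius $r$, with $c(\partial S)<\eta\,\omega(S)$. Removing zero-weight vertices from $S$ changes neither side. We may therefore take $S$ to be a nonempty subset of the support.

Start from any probability vector $\omega$. Choose such a set, reset its weights to zero, and repeat. This partitions the support of $\omega$ into sets that each lie in a ball of radius $r$. An edge joining two of these sets is counted, with its original weight, when the earlier set is removed. These edges thus have total weight at most $\eta$.

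Let $Z$ contain the vertices outside the support and one lightest endpoint of each such edge. Then $\omega(Z)\le\eta$, and every component of $G-Z$ lies in a ball of radius $r$.

Such a $Z$ exists for every probability vector $\omega$. The minimax theorem gives a distribution over sets with this component property for which $\max_v\mathbb P(v\in Z)\le\eta$. Hence $R(G,\eta)\le r$, a contradiction. ∎

**Lemma 3.** *Let Assumption 1 hold, fix $S\subset V$, and let $g$ collect the functions (7) with $V_i\subset S$. Let $f,f',H$ be differentiable, with $\nabla H\ge0$. Suppose $u$ and $u'$ minimize $f+H(g(x,\cdot))$ and $f'+H(g(x',\cdot))$, respectively, over $[-1,1]^{m|S|}$. Put*

$$e=u'-u,\quad z=g(x,u),\quad z'=g(x',u'),\quad\lambda=\nabla H(z),\quad\lambda'=\nabla H(z'),$$

*and $\delta_i=\|x_{V_i}-x'_{V_i}\|_\infty$. Then*

$$\langle\nabla f'(u')-\nabla f(u),e\rangle+\langle\lambda'-\lambda,z'-z\rangle\le\sum_i\Big(2\delta_i|\lambda'_i-\lambda_i|+\frac{\lambda_i\delta_i^2}{4\kappa}\Big).$$

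*Proof.* Each $g_i$ is quadratic in $u$. First-order optimality of $u$ in the direction $e$, and of $u'$ in the direction $-e$, gives

$$0\le\langle\nabla f(u),e\rangle+\sum_i\lambda_i\big(g_i(x,u')-z_i-\kappa\|e_{V_i}\|^2\big),$$

$$0\le-\langle\nabla f'(u'),e\rangle+\sum_i\lambda'_i\big(g_i(x',u)-z_i'\big).$$

Let $D_i=g_i(x',\cdot)-g_i(x,\cdot)$, which is affine. Substitute $g_i(x,u')=z_i'-D_i(u')$ and $g_i(x',u)=z_i+D_i(u)$, and add the two inequalities. The left side of the assertion is then at most

$$\sum_i(\lambda_i'-\lambda_i)D_i(u)+\sum_i\lambda_i\big(D_i(u)-D_i(u')-\kappa\|e_{V_i}\|^2\big).$$

By Assumption 1, $|D_i(u)|\le2\delta_i$ and $|D_i(u)-D_i(u')|\le\delta_i\|e_{V_i}\|$. The inequality $\delta_it-\kappa t^2\le\delta_i^2/(4\kappa)$ completes the proof. ∎
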